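# The Cost of Stability for Optimal Linear Baseline Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-constrained linear maps of minimal Bayes risk are natural baselines for scientific machine learning, but they can jump when the problem changes slightly. We determine how much accuracy any method must give up to avoid this. Among rules that choose a map of rank at most $s$ continuously, the best guarantee relative to the optimal rank-$r$ risk is exactly $(s+1)/(s+1-r)$. In dimension $n$, rules with Lipschitz constant $o(\sqrt n)$ lose this factor on typical problems from a simple ensemble, even if they are randomized. A Lipschitz constant of order $\sqrt n$ suffices for a randomized rule to be nearly optimal. We also find the exact guarantee for rules that switch among a dimension-independent number of continuous branches, as training with restarts does. Branching improves the guarantee if and only if $s+1$ is not twice a prime power.

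## 1 Introduction

A baseline model is rarely computed only once. Data accumulate, noise levels are re-estimated, and forward operators change with physical parameters. A small change in these inputs should ideally cause a small change in the model.

DeLise, Loh, Patel, Teague, Arnold and Chung [1] give closed-form optimal rank-$r$ maps for forward modeling, inverse recovery, autoencoding and denoising. They describe their inverse solution as stable, compare their maps with trained linear networks, and propose online updating as future work. Each formula contains a truncated singular value decomposition (SVD), which is discontinuous where two singular values meet at the cutoff.

One might hope to remove this defect by accepting slightly more error, widening the latent space, randomizing, or keeping several candidate models. We determine what each remedy can achieve.

**Contributions.** For integers $1\le r\le s$, set

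$$
\rho=\frac{s+1}{s+1-r},\qquad
\beta=\max_{q\in\mathcal Q}\frac{q}{\max\{q,s+1\}-r},
$$

where $\mathcal Q=\{2p^a: p\text{ prime},\ a\ge0\}=\{2,4,6,8,10,14,\dots\}$. We compare rules that output maps of rank at most $s$ with the rank-$r$ optimum.

- The best continuous rule loses exactly the factor $\rho$. At equal ranks this factor is $r+1$.
- For Lipschitz rules, the loss occurs on typical problems and survives randomization until the Lipschitz constant reaches order $\sqrt n$. This threshold is sharp.
- With a dimension-independent number of continuous branches, the best factor is exactly $\beta$.
- If singular observation moments are allowed, any finite guarantee needs more branches than there are measurements.

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 contains the theorems and proofs. Section 5 applies them to trained networks, and Section 6 discusses their limits.

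## 2 Background

The formulas in [1] rest on the theorem of Friedland and Torokhti [2]. Carere and Lie [3] correct its minimal-norm claim at tied singular values and study its solutions in infinite dimensions. Breiding and Vannieuwenhoven [4] show that the conditioning of the best low-rank approximation depends on the singular value gap. Drineas and Ipsen [5] show that the approximation error is insensitive to perturbations even without a gap. These results concern particular approximations. We are not aware of earlier work determining the best relative error over all stable rules.

Lower bounds under continuity or Lipschitz requirements are familiar from nonlinear widths [6, 7], which measure the largest error over a compact class. Best approximation by neural networks is also known to be discontinuous [8]. Counting an algorithm's branches by topological methods goes back to Smale [9].

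Our upper bounds use several known devices. Soft thresholding is a classical way to make sparse approximation continuous [10], and the factor $\rho$ appears in the analysis of Frequent Directions [11]. Firm thresholding is due to Gao and Bruce [12]. Random perturbations are a standard way to open spectral gaps [13].

Our Lipschitz lower bound follows the concentration argument in Milman's proof of Dvoretzky's theorem [14]. Our branching lower bound uses a theorem of Dol'nikov and Karasev [15]. The matching construction needs equivariant maps of degree zero. Such maps go back to Hsiang and Hsiang [16] for odd dimensions, and Oliver [17] developed a general theory. We give a direct construction using a binomial-coefficient device that also appears in [18].

## 3 Methods

### 3.1 Bayes Risk of Linear Encoder-Decoders

Let $Y=FX+\mathcal E$, where the noise $\mathcal E$ is centered and independent of $X$. A *problem* consists of $F$ and the second moments $\Gamma_X,\Gamma_{\mathcal E}$.

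- For the forward task, let $R(A)=\mathbb E\|AX-Y\|^2$, $\Gamma=\Gamma_X$ and $M=F\Gamma_X^{1/2}$.
- For the inverse task, let $R(A)=\mathbb E\|AY-X\|^2$, $\Gamma=\Gamma_Y$ and $M=\Gamma_XF^\top\Gamma_Y^{-1/2}$.

Autoencoding and denoising are special cases with $F=I$. We assume $\Gamma\succ0$ until Section 4.4.

Write $\sigma_j$ for the decreasing singular values of $M$, padded with zeros. Put $\lambda_j=\sigma_j^2$ and $\tau_j=\sum_{l>j}\lambda_l$. Completing the square as in [1] gives

$$
R(A)=c+\|A\Gamma^{1/2}-M\|_F^2,\qquad
R_r^*:=\min_{\operatorname{rank}A\le r}R(A)=c+\tau_r,
$$

where $c\ge0$.

### 3.2 Rules and Risk Ratios

**Definition 1 (Rule and Ratio).** Fix a task and its dimensions. A *rule of width $s$* assigns to each problem a matrix $A$ of rank at most $s$. Its *ratio* is the least $\alpha\in[0,\infty]$ such that $R(A)\le\alpha R_r^*$ for every problem.

**Definition 2 (Branches).** A rule has *$K$ branches* if the problems can be partitioned into $K$ sets on each of which it is continuous. The sets are arbitrary.

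For example, running $K$ continuous rules and keeping the output of least risk gives a rule with $K$ branches.

For upper bounds, we construct a matrix $B(M)$ of rank at most $s$ and set $A=B(M)\Gamma^{-1/2}$. If $\|M-B(M)\|_F^2\le\alpha\tau_r$ with $\alpha\ge1$, this rule has ratio at most $\alpha$ in every task.

For the topological lower bounds, we use noiseless problems with $F=I_n$ and $\Gamma_X=D+\delta I$, where $D\succeq0$ and $\delta>0$. These belong to all four tasks and satisfy

$$
R(A)\ge\operatorname{tr}\big((I-A)D(I-A)^\top\big),\qquad
R_r^*\le\tau_r(D^{1/2})+n\delta. \tag{1}
$$

Adding noise of covariance $\delta I$ preserves (1) with $2n\delta$ in place of $n\delta$, so nonsingular noise does not avoid these bounds.

The results also apply to affine maps. For centered data a bias only adds risk. For upper bounds, use covariances and the optimal bias from [1].

### 3.3 Notation and Preliminaries

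An unmarked matrix norm is the spectral norm. Matrix inner products and Lipschitz constants refer to the Frobenius norm. We write $P_V$ for the orthogonal projection onto $V$, and $\operatorname{Gr}(q,N)$ for the manifold of $q$-dimensional subspaces of $\mathbb R^N$. We repeatedly use

$$
\tau_r\ge(b-r)\lambda_b+\tau_b\qquad(b>r). \tag{2}
$$

Soft thresholding, denoted $\mathcal T_t$, replaces each singular value $\sigma$ by $(\sigma-t)_+$. It is the proximal map of $t$ times the nuclear norm, so it is $1$-Lipschitz.

**Lemma 1 (Adaptive Thresholding).** *For $a\ge1$, the map $M\mapsto\mathcal T_{a\sigma_{s+1}(M)}(M)$ has values of rank at most $s$ and is $(1+a\sqrt s)$-Lipschitz.*

*Proof.* Let $t\le t'$ be the thresholds for $M$ and $M'$. At most $s$ singular values of $M$ exceed $t$. This gives the rank bound and

$$
\|\mathcal T_t(M)-\mathcal T_{t'}(M')\|_F\le\sqrt s\,(t'-t)+\|M-M'\|_F.
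$$

Weyl's inequality gives $t'-t\le a\|M-M'\|_F$. ∎

For a Haar-distributed element of $SO(n)$ and an $L$-Lipschitz real function $g$, we use the following bound [19, Theorem 5.17]:

$$
\mathbb P(g\ge\mathbb Eg+t)\le\exp\!\left(-\frac{(n-2)t^2}{24L^2}\right). \tag{3}
$$

Call a quadratic form *round* if it is a scalar multiple of $\|v\|^2$.

**Theorem 1 (Simultaneously Round Forms [15, Theorem 3]).** *For $q\in\mathcal Q$ and $K\ge1$, there is $N(q,K)$ with the following property. If $N\ge N(q,K)$ and each $V\in\operatorname{Gr}(q,N)$ carries $K$ quadratic forms depending continuously on $V$, then all $K$ forms are round at some $V$.*

*Proof.* See [15]. For $q=2$, one may take $N(2,K)=2K+2$. Indeed, over the complex lines in $\mathbb C^{K+1}$, the traceless forms constitute the square of the tautological line bundle. The sum of $K$ copies of this bundle has nonzero Euler class. ∎

## 4 Theoretical Results

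### 4.1 Continuous Rules

**General Problem Formulation.** We first require only continuity. Define the *shrinkage rule* by $B_0(M)=\mathcal T_{\sigma_{s+1}(M)}(M)$.

**Theorem 2 (Optimal Continuous Rule).** *The shrinkage rule is continuous and has ratio at most $\rho$. For square problems of dimension $n\ge s+1$, every continuous rule of width $s$ has ratio at least $\rho$.*

The lower bound finds a problem on which the selected map discards essentially the entire signal.

*Proof.* Continuity follows from Lemma 1. By (2),

$$
\|M-B_0(M)\|_F^2=(s+1)\lambda_{s+1}+\tau_{s+1}\le\rho\tau_r. \tag{4}
$$

For the lower bound, fix a subspace $H$ of dimension $s+1$. Let $\mathcal D$ be the compact convex set of positive semidefinite matrices with trace one and range in $H$. Let $A(D)$ be the rule's output at $\Gamma_X=D+\delta I$.

If $\Pi_{\mathcal D}$ denotes nearest-point projection, Brouwer's theorem gives a fixed point of

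$$
D\longmapsto\Pi_{\mathcal D}\big(D-A(D)^\top A(D)\big).
$$

At this point, $\langle A^\top A,D\rangle\le\langle A^\top A,D'\rangle$ for every $D'\in\mathcal D$. Since $\operatorname{rank}A\le s$, there is a unit vector $v\in H\cap\ker A$. Taking $D'=vv^\top$ yields $AD=0$.

Now (1) gives $R(A)\ge1$ and $R_r^*\le1/\rho+n\delta$. Let $\delta\to0$. ∎

### 4.2 Lipschitz and Randomized Rules

**General Problem Formulation.** The bad problem in Theorem 2 depends on the rule and could be rare. A bound on sensitivity makes failure typical. Consider maps $B:\mathbb R^{n\times n}\to\mathbb R^{n\times n}$ with values of rank at most $s$. These are the rules for noiseless forward modeling with $\Gamma_X=I$, where $M=F$.

**Theorem 3 (Sharp Lipschitz Threshold).** *Let $0<\varepsilon<1$ and $n\ge s+2$.*

*(a) If $B$ is $\Lambda$-Lipschitz and $M$ is a uniformly random orthogonal projection of rank $s+1$, then*

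$$
\mathbb P\big(\|M-B(M)\|_F^2<(1-\varepsilon)\rho\tau_r\big)
\le81^{s+1}\exp\!\left(-\frac{(n-2)\varepsilon^2}{6144(\Lambda+1)^2}\right).
$$

*(b) There is a random rule of width $s$, every realization of which is $C(s,\varepsilon)\sqrt n$-Lipschitz, such that every $M$ satisfies*

$$
\mathbb E\|M-B(M)\|_F^2\le(1+\varepsilon)\tau_s.
$$

Part (a) applies to randomized rules by conditioning on the seed. For fixed $s,\varepsilon,\Lambda$, a union bound also covers the best of $e^{cn}$ rules, for some $c>0$.

*Proof of (a).* Clip the singular values of $B(M)$ at $1$. This is projection onto the spectral-norm unit ball. It preserves rank and increases neither the Lipschitz constant nor the error at a projection $M$. We may therefore assume $\|B\|\le1$.

Put $q=s+1$ and write $M=UU^\top$, where $U$ consists of the first $q$ columns of a Haar element of $SO(n)$. The $q\times q$ matrix

$$
Z(U)=U^\top B(UU^\top)U
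$$

is singular and is $(2\Lambda+2)$-Lipschitz in $U$. For $O\in O(q)$, the frames $UO$ and $U$ have the same law, and $Z(UO)=O^\top Z(U)O$. Hence $\mathbb EZ=zI$ for a scalar $z$.

Take a $1/4$-net of the unit sphere of $\mathbb R^q$ with at most $9^q$ points. The spectral norm of a matrix is at most twice the maximum of its bilinear form on this net. Apply (3), with $t=\varepsilon/8$, to each pair of net points. Outside an event of the stated probability, $\|Z-zI\|\le\varepsilon/4$.

Since $Z$ is singular, this implies $|z|\le\varepsilon/4$ and hence $\|Z\|\le\varepsilon/2$. Therefore

$$
\|M-B(M)\|_F^2\ge\|I-Z\|_F^2\ge(1-\varepsilon)q=(1-\varepsilon)\rho\tau_r.\qquad\blacksquare
$$

*Proof of (b).* We weight the loss randomly to open a singular value gap, then threshold steeply across that gap. For $0<\theta\le1/4$, set

$$
\eta=\frac{\theta^2}{\sqrt n},\qquad d=s+\frac6\theta,\qquad
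h=\frac{\eta\theta^2}{27d^2},\qquad L=\frac{81d^2}{h}.
$$

*Step 1: The rule.* For a matrix $N$, put $t=\sigma_{s+1}(N)$ and

$$
\Phi(N)=L\,\mathcal T_t(N)-(L-1)\,\mathcal T_{Lt/(L-1)}(N).
$$

This replaces $\sigma$ by $\min\{\sigma,L(\sigma-t)_+\}$, so its rank is at most $s$. By Lemma 1, $\Phi$ is $2L(1+\sqrt s)$-Lipschitz. Its squared error is at most $\tau_s(N)+st^2$, and equals $\tau_s(N)$ unless

$$
\sigma_s(N)<\tfrac{L}{L-1}\,\sigma_{s+1}(N). \tag{5}
$$

Let $G$ be a standard Gaussian in the Euclidean space of symmetric $n\times n$ matrices. Set $W=I+\eta G$ if $\|\eta G\|\le\theta$, and $W=I$ otherwise. Since $\mathbb E\|G\|\le2\sqrt n$, the second case has probability at most $2\theta$. Define

$$
B(M)=W^{-1/2}\Phi(W^{1/2}M).
$$

Every realization is $C(s,\theta)\sqrt n$-Lipschitz.

Fix $M$, and abbreviate $\lambda=\lambda_{s+1}(M)$ and $\tau=\tau_s(M)$. Let $\mathcal B$ be the event that $N=W^{1/2}M$ satisfies (5). Then

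$$
\mathbb E\|M-B(M)\|_F^2\le\frac{1+\theta}{1-\theta}\big(\tau+s\lambda\,\mathbb P(\mathcal B)\big).
$$

It suffices to prove $\lambda\mathbb P(\mathcal B)\le3\theta\tau$ and then choose $\theta$ small in terms of $s$ and $\varepsilon$. This is immediate if $\lambda\le\theta\tau$, so assume $\lambda>\theta\tau$.

*Step 2: Second differences are small on average.* For symmetric $S$, define

$$
g(S)=\min\big\{\langle S,EE^\top\rangle:\operatorname{rank}(M-E)\le s,\ \|E\|_F^2\le3\tau\big\}.
$$

This function is concave and $3\tau$-Lipschitz. If $\tfrac12I\preceq S\preceq\tfrac32I$, a minimizer without the norm constraint already satisfies it. In that range, $g(S)$ is the sum of the $n-s$ smallest eigenvalues of $M^\top SM$.

Let $\Pi$ project onto the left singular vectors of $M$ with $\lambda_j\ge\lambda/6$. Its rank is at most $s+6\tau/\lambda\le d$. Choose an orthonormal basis $(D_a)$ of the symmetric matrices supported on its range. This basis has at most $d^2$ elements. For $S=I+\eta G$, put

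$$
\Delta_a=2g(S)-g(S+hD_a)-g(S-hD_a)\ge0.
$$

Gaussian integration by parts bounds the second derivative of $x\mapsto\mathbb Eg(S+xD_a)$ by $3\tau/\eta$ in absolute value. Thus

$$
\mathbb E\sum_a\Delta_a\le3d^2\tau h^2/\eta. \tag{6}
$$

*Step 3: A small gap forces a large second difference.* Suppose $\|\eta G\|\le\theta$ and $\mathcal B$ occurs. Let $\mu_s,\mu_{s+1}$ be the $s$-th and $(s+1)$-th largest eigenvalues of $M^\top SM$, with orthonormal eigenvectors $v,w$. Condition (5) gives

$$
\mu_s-\mu_{s+1}\le6\mu_{s+1}/L\le9\lambda/L.
$$

The vectors $x=Mv$ and $y=Mw$ have squared norms at least $\tfrac23\mu_{s+1}\ge\lambda/3$. Their components outside the range of $\Pi$ have squared norms at most $\lambda/6$. Hence

$$
\sum_a|x^\top D_ay|\ge\Big(\sum_a|x^\top D_ay|^2\Big)^{1/2}
\ge\frac{\|\Pi x\|\,\|\Pi y\|}{\sqrt2}\ge\frac\lambda9.
$$

Both matrices $S\pm hD_a$ lie between $\tfrac12I$ and $\tfrac32I$. By Ky Fan's principle, $g(S\pm hD_a)$ is at most the trace of $M^\top(S\pm hD_a)M$ on any subspace of dimension $n-s$.

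Use the span of the last $n-s-1$ eigenvectors of $M^\top SM$, together with $(v+w)/\sqrt2$ for one sign and $(v-w)/\sqrt2$ for the other. The better of the two assignments gives

$$
\Delta_a\ge2h|x^\top D_ay|-(\mu_s-\mu_{s+1}).
$$

Summing yields $\sum_a\Delta_a\ge2h\lambda/9-9d^2\lambda/L=h\lambda/9$. By (6) and Markov's inequality, this has probability at most $27d^2\tau h/(\lambda\eta)\le\theta$.

Thus $\mathbb P(\mathcal B)\le3\theta$. Since $\lambda\le\tau$, the proof is complete. ∎

### 4.3 Rules with Finitely Many Branches

**General Problem Formulation.** We now drop all Lipschitz bounds and allow jumps. The only restriction is that the number of branches stays fixed as the dimension grows.

**Theorem 4 (Optimal Branching Rule).**

*(a) For every $K$ and all sufficiently large $n$, every rule of width $s$ with $K$ branches has ratio at least $\beta$ on square problems of dimension $n$.*

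*(b) For every $\varepsilon>0$ and all dimensions, there are at most $(4s)^{2s}$ continuous rules of width $s$ whose best output has ratio at most $(1+\varepsilon)\beta$.*

Let $q_-\le s+1\le q_+$ be the nearest elements of $\mathcal Q$ on each side. The expression defining $\beta$ strictly increases up to $q=s+1$ and strictly decreases afterwards. Consequently,

$$
\beta=\max\left\{\frac{q_-}{s+1-r},\ \frac{q_+}{q_+-r}\right\}.
$$

Two consequences follow.

- If $s+1\in\mathcal Q$, then $\beta=\rho$, so no fixed number of branches improves on shrinkage in all dimensions. Otherwise $\beta<\rho$.
- In all cases, $\beta/\rho\ge q_-/(s+1)>1/2$. By the prime number theorem, $\beta/\rho\to1$ as $s\to\infty$, uniformly in $r$.

*Proof of (a).* Choose $q\in\mathcal Q$ attaining $\beta$, and put $i=\max\{s+1-q,0\}$. Since $\beta>1$, we have $i<r$. Assume $n\ge i+N(q,K)$, and let $H=\operatorname{span}(e_1,\dots,e_i)$.

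For each $q$-dimensional subspace $V\subset H^\perp$, let $A_V$ be the rule's output at

$$
\Gamma_X=qP_H+P_V+\delta I.
$$

By (1), $R_r^*\le i+q-r+n\delta$. Define a positive semidefinite quadratic form on $V$ by

$$
Q_V(v)=\|A_Ve_1\wedge\dots\wedge A_Ve_i\wedge A_Vv\|^2.
$$

This form is degenerate. Indeed, $i+q>s$, so $A_V$ kills a nonzero vector $u+v\in H\oplus V$. If $v\ne0$, then $Q_V(v)=0$. If $v=0$, then $Q_V$ vanishes identically.

We claim that $Q_V\equiv0$ for some $V$. Suppose otherwise. Represent each $Q_V$ by a symmetric matrix supported on $V$, and normalize it to a matrix $\widehat Q_V$ of spectral norm one. On $V$, this matrix has both $0$ and $1$ as eigenvalues.

The branches partition the Grassmannian into sets $\mathcal X_1,\dots,\mathcal X_K$, on each of which $\widehat Q$ is continuous. Fix $l$. For each $V\in\mathcal X_l$, choose an open neighborhood $O_V$ such that $\|\widehat Q_{V'}-\widehat Q_V\|<1/2$ for $V'\in O_V\cap\mathcal X_l$. Take a subordinate locally finite partition of unity $(\phi_V)$ on $O=\bigcup_VO_V$, and set

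$$
T_l(V')=\min\{1,\operatorname{dist}(V',O^c)\}\sum_V\phi_V(V')\widehat Q_V.
$$

The sum is bounded, so $T_l$ extends continuously by zero outside $O$. At $V'\in\mathcal X_l$, the sum is at distance less than $1/2$ from $\widehat Q_{V'}$. Hence the restriction of $T_l(V')$ to $V'$ is not round. These $K$ fields of forms contradict Theorem 1, proving the claim.

Take $V$ with $Q_V\equiv0$. If $A_V$ kills a unit vector of $H$, then (1) gives

$$
R(A_V)\ge q\|(I-A_V)P_H\|_F^2\ge q.
$$

Otherwise $A_VV\subset A_VH$, so $A_V$ has a $q$-dimensional kernel within $H\oplus V$. Then $R(A_V)\ge\|(I-A_V)P_{H\oplus V}\|_F^2\ge q$ again.

Letting $\delta\to0$ bounds the ratio below by $q/(i+q-r)=\beta$. ∎

For the upper bound, we split a cluster of nearly tied singular values into smaller pieces. The next lemma does this with a number of cases independent of the ambient dimension.

**Lemma 2 (Splitting a Cluster).** *Let $\xi$ be a Euclidean vector bundle of rank $j$ over a smooth manifold. The base can be covered by at most $(2j)^{j-1}$ open sets, on each of which $\xi$ is an orthogonal sum of subbundles with ranks in $\mathcal Q\cup\{1\}$.*

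*Proof.* We use induction on $j$ and may assume $j\notin\mathcal Q\cup\{1\}$. Let $\mathbb W$ be the space of pairs of traceless symmetric $j\times j$ matrices, and let $\mathbb S$ be its unit sphere. The group $O(j)$ acts by conjugation.

*Step 1: An arithmetic identity.* If $j$ is odd, then $\operatorname{Gr}(1,j)$ has Euler characteristic $1$. If $j=2l$, then $\chi(\operatorname{Gr}(2t,j))=\binom lt$. These numbers, for $0<t<l$, have greatest common divisor one. Indeed, for any prime $p$, let $p^a$ be its largest power dividing $l$. Then $p^a<l$, and $p\nmid\binom{l}{p^a}$ by Lucas's theorem.

In either case there are finitely many $t_a\in\{1,\dots,j-1\}$, with repetitions allowed, and signs $\epsilon_a$ such that

$$
1+\sum_a\epsilon_a\,\chi(\operatorname{Gr}(t_a,j))=0. \tag{7}
$$

*Step 2: An equivariant map of degree zero.* Choose distinct angles $\alpha_a\in(0,\pi/2)$. Let $\mathcal O_a\subset\mathbb S$ consist of the points

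$$
x=(Z\cos\alpha_a,\ Z\sin\alpha_a),
$$

where $Z$ is the normalized traceless part of a rank-$t_a$ orthogonal projection. These are disjoint connected orbits, diffeomorphic to the Grassmannians in (7).

The normal space $N_x$ of $\mathcal O_a$ in $\mathbb S$ contains the equivariant unit vector $(-Z\sin\alpha_a,Z\cos\alpha_a)$. On each orbit, choose $J_x:N_x\to N_x$ to be either always the identity or always the reflection reversing this vector.

Take disjoint tubular neighborhoods of the orbits with geodesic radius $2\theta$. Write their points as $x\cos t+u\sin t$, with $u\in N_x$ a unit vector. Define $f$ to be the identity outside the tubes, and within them set

$$
f(x\cos t+u\sin t)=
\begin{cases}
-x\cos(\pi t/\theta)+J_xu\sin(\pi t/\theta),&0\le t\le\theta,\\
x\cos(2t-2\theta)+u\sin(2t-2\theta),&\theta\le t\le2\theta.
\end{cases}
$$

This is a continuous equivariant self-map of $\mathbb S$. We compute its degree over a point outside the orbits. The complement of the closed inner tubes maps homeomorphically onto the complement of the orbits, preserving orientation. It contributes $1$.

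On an open inner tube, the map $x\cos t+u\sin t\mapsto(x,f(x\cos t+u\sin t))$ is a homeomorphism onto the unit normal bundle of $\mathcal O_a$ in $\mathbb W$, with the section $\{(x,x)\}$ removed. The Gauss map $(x,y)\mapsto y$ of that bundle has degree $\chi(\mathcal O_a)$ [20, §6]. Since the tube is connected, it contributes $\pm\chi(\mathcal O_a)$.

Changing the choice of $J$ precomposes this map with an orientation-reversing map of the tube, so it changes the sign. By (7), we can arrange $\deg f=0$. Hopf's theorem then shows that $f$ is null-homotopic.

*Step 3: A nowhere-zero section.* Consider the sphere bundle of unit pairs of traceless symmetric endomorphisms of $\xi$. Equivariance lets $f$ act on every fiber. Triangulate the base and choose a section over its vertices.

Given a section over one skeleton, compose it with $f$. In an orthonormal trivialization over any simplex of the next dimension, its boundary map now factors through $f$. This boundary map is null-homotopic and therefore extends over the simplex. Finitely many repetitions give a global section $(Z_1,Z_2)$.

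*Step 4: Splitting.* At each point, at least one of $Z_1,Z_2$ is nonzero and traceless, so it has a gap between consecutive eigenvalues. The choice of matrix and gap gives $2(j-1)$ open sets covering the base. On each, spectral projections split $\xi$ into bundles of ranks $t$ and $j-t$, with $0<t<j$.

Apply induction to both summands and intersect their covers. The total number of sets is at most $2(j-1)(2j)^{t-1}(2j)^{j-t-1}\le(2j)^{j-1}$. ∎

*Proof of Theorem 4(b).* We construct accurate local rules on $\Omega=\{M:\lambda_{s+1}>0\}$, then extend them continuously. Outside $\Omega$, shrinkage is exact.

*Step 1: Local rules.* On $O_0=\{\lambda_{s+1}<(1+\varepsilon)\lambda_{q_+}\}$, use $B_0$. By (2) and (4), its squared error is at most

$$
q_+\lambda_{s+1}+\tau_{q_+}\le(1+\varepsilon)\frac{q_+}{q_+-r}\tau_r\le(1+\varepsilon)\beta\tau_r.
$$

Put $\lambda_0=\infty$. For $0\le i\le s<b<q_+$, define the open set

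$$
\Omega_{i,b}=\{\lambda_i>\lambda_{i+1},\ \ \lambda_b>\lambda_{b+1},\ \ \lambda_{i+1}<(1+\varepsilon)\lambda_b\}.
$$

These sets cover $\Omega\setminus O_0$: take $i+1,\dots,b$ to be the indices of the eigenvalues equal to $\lambda_{s+1}$.

On $\Omega_{i,b}$, the projection $P_0$ onto the first $i$ left singular vectors is continuous. The next $b-i$ vectors span a vector bundle, which we split by Lemma 2. Since some power of two lies in $[s+1,2s]$, we have $q_+\le2s$. Including $O_0$, we obtain at most $1+s^2(4s)^{2s-2}\le(4s)^{2s}$ open sets $O_l$.

On each new set, add the projections onto the summands to $P_0$, in order, for as long as the rank stays at most $s$. Call the resulting projection $P$ and its rank $a$. The next summand has rank $q$, where $s+1\le a+q\le b$. By (2),

$$
\|M-PM\|_F^2\le(b-a)\lambda_{i+1}+\tau_b
\le(1+\varepsilon)\max\left\{1,\frac{b-a}{b-r}\right\}\tau_r.
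$$

If $a\ge r$, the maximum is $1$. If $a<r$, then $q\ge2$, so $q\in\mathcal Q$, and

$$
\frac{b-a}{b-r}\le\frac{q}{a+q-r}\le\frac{q}{\max\{q,s+1\}-r}\le\beta.
$$

*Step 2: Extension.* Divide a partition of unity on $\Omega$ subordinate to $(O_l)$ by its pointwise maximum. This gives continuous functions $\phi_l$, supported in $O_l$, with $\max_l\phi_l=1$. For $l\ne0$, set $B_l=B_0$ outside $O_l$. On $O_l$, set

$$
B_l=P_0M+(2\phi_l-1)_+(P-P_0)M+(1-2\phi_l)_+(B_0-P_0M).
$$

If $\phi_l\ge1/2$, its range lies in that of $P$. Otherwise its range lies in the span of the first $s$ left singular vectors. Hence $B_l$ has rank at most $s$.

The formula equals $B_0$ when $\phi_l=0$, so $B_l$ is continuous on $\Omega$. Both $(P-P_0)M$ and $B_0-P_0M$ have spectral norm at most $\sigma_{i+1}\le\sqrt{1+\varepsilon}\,\sigma_{s+1}$. Therefore $B_l-B_0\to0$ as $\sigma_{s+1}\to0$, and $B_l$ is continuous everywhere.

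At each point of $\Omega$, some $\phi_l$ equals one. The corresponding $B_l$ equals the local rule and has the required error. ∎

### 4.4 Rank-Deficient Observations

**General Problem Formulation.** DeLise et al. also allow $\Gamma_Y$ to be singular. In that generality, bounded branching gives no dimension-independent guarantee, even for a scalar signal.

**Theorem 5 (Singular Second Moments).** *Consider all inverse problems with a scalar signal and $m$ measurements, including those with singular $\Gamma_Y$. Every rule of finite ratio needs at least $m+1$ branches. This many branches suffice for ratio one.*

*Proof.* The optimal map $\Gamma_XF^\top\Gamma_Y^\dagger$ is continuous on each of the $m+1$ sets where $\operatorname{rank}\Gamma_Y$ is constant.

Conversely, suppose a rule has ratio $\alpha<\infty$. For $t\in\mathbb R^m$, consider $Y_l=t_l(X+\theta_lG_l)$, where $X,G_1,\dots,G_m$ are independent standard normal variables. If exactly the first $l$ coordinates of $t$ are nonzero, the optimal risk is

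$$
\kappa_l=\Big(1+\sum_{i\le l}\theta_i^{-2}\Big)^{-1}.
$$

Choose the $\theta_l>0$ successively so that $\alpha\kappa_l<\kappa_{l-1}$.

We construct points $t^{(l)}$, with exactly their first $l$ coordinates nonzero, that have neighborhoods missing $l$ branches. Start with $t^{(0)}=0$.

The point $t^{(l-1)}$ belongs to a branch not yet excluded. By continuity, the rule's risk on this branch exceeds $\alpha\kappa_l$ near $t^{(l-1)}$. On the open set $\{t_1\cdots t_l\ne0\}$, however, its risk is at most $\alpha\kappa_l$. Making the $l$-th coordinate small and nonzero therefore gives a point $t^{(l)}$ whose neighborhood misses this branch too.

Finally, $t^{(m)}$ belongs to an $(m+1)$-th branch. ∎

## 5 Consequences for Trained Networks

**Training with Fixed Seeds.** Fix the initialization, batch order, step sizes and number of iterations for a linear autoencoder. Its output under gradient descent is continuous in the training matrix. The same holds for ADAM with the usual positive constant in its denominator.

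The $n\times n$ training matrix $\sqrt n\,\Gamma_X^{1/2}$ has empirical second moment $\Gamma_X$. By Theorem 2, for every $\varepsilon>0$ and $n>s$, there is a nonempty open set of training matrices on which the final loss exceeds $\rho-\varepsilon$ times the rank-$r$ optimum. In sufficiently high dimension, Theorem 4 gives the same conclusion with $\beta$ for the best of any fixed number of restarts.

**Values.** The first three rows below use ranks from the experiments in [1]. The entries are worst-case ratios at those ranks, not measurements on those datasets.

| Rank $r$ | Width $s$ | Continuous, $\rho$ | Bounded branching, $\beta$ |
|---:|---:|---:|---:|
| 3 | 3 | 4 | 4 |
| 25 | 25 | 26 | 26 |
| 250 | 250 | 251 | 250 |
| 12 | 12 | 13 | 10 |
| 25 | 50 | 51/26 | 50/26 |

## 6 Discussion and Conclusions

A continuous rule can guarantee $1+\varepsilon$ times the optimal rank-$r$ risk in every dimension exactly when $s+1\ge r(1+1/\varepsilon)$. Bounded branching saves only an asymptotically vanishing fraction of this width. Randomization can remove the need for extra width, at the cost of a Lipschitz constant of order $\sqrt n$.

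These results assume no spectral gap. When a substantial gap at the cutoff is guaranteed, the truncated SVD is already well conditioned [4].

Three quantitative questions remain. We have not optimized the dependence on $s$ and $\varepsilon$ in Theorem 3. The dimension required in Theorem 4(a) is not explicit in general, because it comes from Theorem 1. Finally, when $s+1\notin\mathcal Q$, we do not know the smallest number of branches needed to approach $\beta$.
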